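\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\x}{{\bf x}}
\newcommand{\g}{{\bf g}}
\newcommand{\X}{{\bf X}}
\newcommand{\W}{{\bf W}}
\newcommand{\al}{{\boldsymbol\alpha}}
\newcommand{\be}{{\boldsymbol\beta}}

\begin{document}

\title[Carleman-Fourier linearization]{Carleman-Fourier Linearization: Optimal Error Bounds for Complex Systems and Convergence on Every Finite Time Range for Real Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies finite sections of the Carleman-Fourier linearization of periodic dynamical systems whose Fourier coefficients obey a geometric bound. For the complex systems considered by Chen, Motee and Sun, we compute the worst-case error exactly, at every truncation length. This gives the largest region of initial states, the longest time range and the best convergence rate that their assumptions allow. We also determine the exact guaranteed time range for real time-dependent systems in dimension at least two. That range is finite, and we remove the restriction in two ways. First, after an explicit tapering of the initial state, the same finite sections converge exponentially on any prescribed finite time range for real fields and real initial states, with constants independent of the dimension. Second, the non-triangular finite sections indexed by all integer frequencies converge exponentially for such systems at every time. Their constants depend on the dimension, and their rate is optimal in the worst case among linear models built on the same Fourier modes. The results are illustrated on the Kuramoto model.
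\end{abstract}

\maketitle

\section{Introduction}

Carleman linearization replaces a nonlinear differential equation by an infinite linear system for the monomials of its state. Only finite sections of that system can be computed, so its use in control and in quantum algorithms rests on truncation error bounds \cite{Amini,BC,FP,Liu}. For periodic vector fields, Chen, Motee and Sun \cite{CMS} replaced monomials by complex exponentials and proved exponential convergence of the finite sections on an explicit time range. In this paper, we determine how far their conclusion extends, and we show how to continue past the time at which it fails.

Consider the complex dynamical system
\begin{equation}\label{system}
\dot\x=\g(t,\x)=\sum_{\al\in\Z^d}\g_\al(t)e^{i\al\x},\qquad \x(0)=\x_0\in\C^d,
\end{equation}
where $\g_\al=[g_{1,\al},\ldots,g_{d,\al}]^T$, $\al\x=\sum_j\alpha_jx_j$ and $|\al|=\sum_j|\alpha_j|$. Throughout, the coefficients are continuous in $t\ge0$ apart from jumps on a common locally finite set, and they satisfy

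\begin{assumption}\label{assump}
The coefficient $\g_{\bf0}$ is bounded, and for some $D_0,R>0$,
\begin{equation}\label{decay}
\sup_{t\ge0}\max_{1\le j\le d}\sum_{|\al|=k}|g_{j,\al}(t)|\le D_0R^{-k},\qquad k\ge1.
\end{equation}
\end{assumption}

\noindent The maximum over $j$ follows \cite{MS}. The assumption in \cite{CMS} is stronger, as it sums over $j$ and includes $k=0$. We call $\g$ {\bf one-sided} if $\g_\al={\bf0}$ outside the set $\Z_+^d$ of nonnegative multi-indices, and {\bf real} if $\g_{-\al}=\overline{\g_\al}$ for all $\al$. Solutions are taken in the domain $\|e^{i\x}\|_\infty<R$ for one-sided fields. For other fields we assume $R>1$ and use the domain $\|\Im\x\|_\infty<\ln R$. Our examples are those of \cite{CMS}, namely the scalar system
\begin{equation}\label{scalar}
\dot x=a(1-e^{ix}),\qquad a\in\C\setminus\{0\},
\end{equation}
and the Kuramoto model with $d\ge2$, real frequencies $\omega_j$ and real coupling $K\ne0$,
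\begin{equation}\label{kuramoto}
\dot x_j=\omega_j+\frac Kd\sum_{l=1}^d\sin(x_l-x_j),\qquad 1\le j\le d.
\end{equation}

Let $\g$ be one-sided and set $q=\|e^{i\x_0}\|_\infty/R$. The main theorem of \cite{CMS}, Theorem 3.1 there, requires $q<1/e$. It gives exponential convergence with time range and rate
\begin{equation}\label{old}
T_{CF}^*=\frac{e-1}{2e-1}\cdot\frac{\ln(1/q)-1}{D_0},\qquad
r_{CF}(t)=e^{D_0t}(eq)^{(e-1)/(2e-1)}.
\end{equation}
The same paper treats general periodic fields with $R>e$ through the extended state $[\x^T,-\x^T]^T$, and it reaches the range $[0,\infty)$ for dissipative one-sided fields. For real systems, Motee and Sun \cite{MS} obtained the rate $(1+\sqrt{D_0t})^2/R$, which is less than one when
\begin{equation}\label{MSrange}
t<(\sqrt R-1)^2/D_0.
\end{equation}
A scalar case is examined further in \cite{CMS2}. Katz, Muraleedharan and Alase \cite{Katz} proved $p$-norm bounds for one-sided fields of degree one, either under dissipativity or for short times. Thus the general results known to us for this linearization all need dissipativity or a short time range.

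\medskip
\noindent{\bf Main contributions.} Under Assumption \ref{assump}, we prove the following.
\begin{itemize}
\item[(i)] We compute the exact worst-case error of the finite sections for complex systems with a given bound on $\Im\g_{\bf0}$ (Theorem \ref{thm.main} and Corollary \ref{cor.extended}). For the class in \cite[Theorem 3.1]{CMS}, the requirement $q<1/e$ becomes $q<1$, and \eqref{old} becomes
\begin{equation}\label{new}
T^\sharp=\frac{\ln(1/q)-1+q}{D_0},\qquad r^\sharp(t)=\frac q{\rho(t)},
\end{equation}
where $\rho=\rho(t)\in(0,1]$ solves $\rho e^{1-\rho}=e^{-D_0t}$. None of these can be improved. In the dissipative case, we find the sharp threshold for the initial state and bound the relative error uniformly on $[0,\infty)$.

\item[(ii)] For real fields and real initial states, we replace \eqref{MSrange} by a strictly longer explicit range. After that range, the finite sections diverge for some time-dependent real field in every dimension $d\ge2$ (Theorem \ref{thm.real}).

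\item[(iii)] Given any $T<\infty$, we keep the state matrix and multiply the blocks of the initial state by explicit weights in $(0,1]$. This gives exponential convergence on $[0,T]$ for all real fields and real initial states, with constants depending only on $D_0T$ and $R$. The method also applies to complex one-sided systems whose solutions from $\x_0+is[1,\ldots,1]^T$, $s\ge0$, exist on $[0,T]$ (Theorem \ref{thm.taper}).

\item[(iv)] The direct lifting by all $e^{i\al\x}$, $\al\in\Z^d$, was set aside in \cite{CMS,MS}, since its state matrix is not triangular. We prove that its finite sections converge on a range determined by $\Im\g$ alone. For real fields and real initial states, this range contains every finite time. For both the complex and the real class, no linear model on the same Fourier modes has a better worst-case rate (Theorem \ref{thm.direct}).
\end{itemize}

Several of our tools are known. A triangular Carleman section is a Taylor polynomial in the amplitude of the initial state; see Das, Pandita, Varetto and Wang \cite[Section 7]{Das} for the resulting convergence criterion for monomial liftings. We combine this fact with Cauchy's method of majorants, which is related to the generating function argument in \cite{FP}. Summation by conformal maps is classical. Zhu et al.\ \cite{Zhu} applied it, in the variable $e^t$, to Carleman sections of logistic and reaction-diffusion equations, and we take our logarithmic map from Barvinok \cite[Section 2.2]{Barvinok}. The observation behind (ii) and (iii) is that scaling the exponential of the \emph{extended} state replaces $\g$ by its Abel-Poisson mean, which is again a real field. The sections in (iv) are dual to a Fourier-Galerkin method for a transport equation. For real coefficients, its stability and exponential accuracy belong to classical spectral analysis \cite{GO,Tadmor}. Our contribution there is the sharp rate and the treatment of complex fields. For this we use moving strips, in the spirit of Cauchy-Kovalevskaya theory \cite{Nirenberg}.

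\medskip
\noindent{\bf Organization.} Section \ref{sec.onesided} gives the optimal bounds for one-sided fields, and Section \ref{sec.extended} treats general and real fields. Section \ref{sec.long} presents the two methods for long time ranges. Section \ref{sec.examples} applies the results to \eqref{scalar} and \eqref{kuramoto}. The proofs are in Section \ref{sec.proofs}.

\section{Optimal Error Bounds for the Finite-Section Approximations}\label{sec.onesided}

In this section, $\g$ is one-sided and $q=\|e^{i\x_0}\|_\infty/R<1$.

\subsection{Finite sections and the comparison equation}
Along a solution of \eqref{system}, the functions $w_\al=e^{i\al\x}$ satisfy $\dot w_\al=\sum_\be i\al^T\g_{\be-\al}w_\be$. The {\bf finite-section approximation} of order $N$ in \cite{CMS} is the block upper-triangular system
\begin{equation}\label{section}
\dot v_\al=\sum_{\be\in\Z_+^d,\ 1\le|\be|\le N}i\al^T\g_{\be-\al}(t)\,v_\be,\qquad \al\in\Z_+^d,\ 1\le|\al|\le N,
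\end{equation}
with $v_\al(0)=e^{i\al\x_0}$. Its first block consists of $v_{j,N}:=v_{{\bf e}_j}$, where ${\bf e}_1,\ldots,{\bf e}_d$ are the unit vectors.

Fix $\nu\in\R$ such that
\begin{equation}\label{nu}
\Im g_{j,{\bf0}}(t)\ge-\nu\qquad\text{for all } j\text{ and }t.
\end{equation}
Let $\Phi(t,r)$ solve the scalar equation
\begin{equation}\label{comparison}
\dot\Phi=F(\Phi):=\nu\Phi+\frac{D_0\Phi^2}{1-\Phi},\qquad\Phi(0,r)=r,
\end{equation}
and write $\Phi(t,r)=\sum_{n\ge1}a_n(t)r^n$ near $r=0$. Put $r_*=0$ if $\nu\ge0$, and $r_*=|\nu|/(D_0+|\nu|)$ if $\nu<0$. Then $F(r_*)=0$ and $F>0$ on $(r_*,1)$. Hence
\begin{equation}\label{rho}
\int_{\rho(t)}^1\frac{dr}{F(r)}=t
\end{equation}
defines a function $\rho$ on $[0,\infty)$ that decreases from $1$ to $r_*$.

\begin{theorem}\label{thm.main}
Let $\g$ be a one-sided field satisfying Assumption \ref{assump} and \eqref{nu}, and let $t>0$.
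\begin{itemize}
\item[(i)] If $q<\rho(t)$, then the solution of \eqref{system} exists on $[0,t]$, and for all $N\ge1$,
\begin{align}
\max_j|v_{j,N}(t)-e^{ix_j(t)}|&\le R\sum_{n>N}a_n(t)q^n\le R\Big(\frac q{\rho(t)}\Big)^{N+1},\label{abs}\\
\max_j|v_{j,N}(t)e^{-ix_j(t)}-1|&\le\frac{\Phi(t,q)}{q^2e^{2\nu t}}\sum_{n>N}a_n(t)q^n.\label{rel}
\end{align}
\item[(ii)] Let $e^{ix_{0,1}}=Rq$, and consider the admissible field
\begin{equation}\label{extremal}
g_1=-i\nu-iD_0\sum_{k\ge1}R^{-k}e^{ikx_1},\qquad g_j=i\max(-\nu,0)\quad(j\ge2).
\end{equation}
If $q<\rho(t)$, the first inequality in \eqref{abs} is an equality for every $N$, and the upper limit of the $N$-th root of the error is $q/\rho(t)$. If $q>\rho(t)$, then $v_{1,N}(t)\to\infty$, and the solution leaves the domain of $\g$ before time $t$.
\end{itemize}
\end{theorem}

The theorem and its two corollaries below are proved in Section \ref{pf.main}.

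\subsection{The optimal time range}
The fields in \cite[Theorem 3.1]{CMS} satisfy \eqref{nu} with $\nu=D_0$. For this value, \eqref{extremal} satisfies the stronger assumption of \cite{CMS}, so optimality holds within their class too.

\begin{corollary}\label{cor.short}
Let $\nu=D_0$ in Theorem \ref{thm.main}, and let $T^\sharp$ and $r^\sharp$ be given by \eqref{new}. For $0<t<T^\sharp$ and $N\ge1$,
\begin{equation}\label{five}
\max_j|v_{j,N}(t)e^{-ix_j(t)}-1|\le e(e-1)\,r^\sharp(t)^N.
\end{equation}
As $N\to\infty$, the worst-case absolute error is asymptotic to
\begin{equation}\label{asymptotic}
R\sqrt{\frac{1-\rho(t)}{2\pi}}\;N^{-3/2}\,\frac{r^\sharp(t)^{N+1}}{1-r^\sharp(t)}.
\end{equation}
For $t>T^\sharp$, the finite sections in Theorem \ref{thm.main}(ii) diverge.
\end{corollary}

Whenever \eqref{old} applies, we have $T^\sharp>2.58\,T_{CF}^*$ and
$r^\sharp(t)=e^{D_0t-\rho(t)}eq<r_{CF}(t)$. The constant in \eqref{five} is absolute, whereas the one in \cite{CMS} depends on $R$ and $\max_j\Im x_{0,j}$.

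\subsection{The entire time range}

\begin{corollary}\label{cor.entire}
Let $\nu=-\mu_0<0$ in Theorem \ref{thm.main}, and set $\tau=(D_0+\mu_0)q/\mu_0$. If $\tau<1$, then
\begin{equation}\label{uniform}
\sup_{t\ge0}\max_j|v_{j,N}(t)e^{-ix_j(t)}-1|\le\frac{\tau^N}{(1-\tau)^2},\qquad N\ge1.
\end{equation}
If $\tau>1$, the finite sections in Theorem \ref{thm.main}(ii) diverge for all large $t$.
\end{corollary}

This replaces the Euclidean norm of $e^{i\x_0}$ in \cite[Theorem 3.3]{CMS} by the maximum norm, and it removes the factor $e^{(D_0+\mu_0)t}$ from \cite[Corollary 3.4]{CMS}. Once the right side of \eqref{uniform} is at most $1/2$, the continuous branch of $-i\ln v_{j,N}$ starting at $x_{0,j}$ differs from $x_j$ by at most twice that amount on all of $[0,\infty)$.

\section{General Periodic Fields and the Exact Time Range for Real Systems}\label{sec.extended}

\subsection{Complex systems}
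Let $R>1$, and let $\al_+,\al_-\in\Z_+^d$ be the positive and negative parts of $\al$. As in \cite{CMS}, the extended state $[\x^T,-\x^T]^T$ solves a one-sided system in dimension $2d$. Its coefficient at $(\al_+,\al_-)$ is $[\g_\al^T,-\g_\al^T]^T$, and its other coefficients vanish. We call \eqref{section} for this system the {\bf extended finite section}, and we denote its approximations to $e^{\pm ix_j}$ by $\tilde v_{j,N}^\pm$.

The extended field satisfies \eqref{decay} with the same $D_0$ and $R$. Moreover, when $\g$ is one-sided, the components indexed by $(\al,{\bf0})$ solve \eqref{section}. Theorem \ref{thm.main} therefore gives

\begin{corollary}\label{cor.extended}
Let $\g$ satisfy Assumption \ref{assump} and $|\Im g_{j,{\bf0}}(t)|\le\nu$ for all $j,t$. Set $q=e^{\|\Im\x_0\|_\infty}/R$, and assume $q<1$. Then Theorem \ref{thm.main}(i) holds with $\tilde v^\pm_{j,N}$ and $\pm x_j$ in place of $v_{j,N}$ and $x_j$. Part (ii) holds for $\tilde v_{1,N}^+$ with $\x_0=-i\ln(Rq){\bf e}_1$.
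\end{corollary}

For $\nu=D_0$, the optimal range is again $T^\sharp$. It is more than five times the range in \cite[Corollary 4.2]{CMS}, and the condition $R>e$ is no longer needed.

Fields with fundamental frequencies $\omega_1,\ldots,\omega_L$ are covered as well. Under condition (4.2) of \cite{CMS}, with constant $D_1$, the vector $[\omega_1\x^T,\ldots,\omega_L\x^T]^T$ solves a periodic system in dimension $dL$ that satisfies \eqref{decay} with $D_0=D_1/2$. This system is real if the frequencies are real and the coefficients are conjugate symmetric. The upper bounds in this section and the next apply to it.

\subsection{Real systems}
Real fields have global solutions from real initial states, so the obstruction in Theorem \ref{thm.main}(ii) is absent. Their finite sections can nevertheless diverge. For $S>1$ and $0\le y<\ln S$, define
\begin{equation}\label{Theta}
m(S,\theta,y)=\sum_{k\ge1}S^{-k}|\sin k(\theta+iy)|,\qquad
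\Theta(S)=\inf_{\theta\in\R}\int_0^{\ln S}\frac{dy}{m(S,\theta,y)}.
\end{equation}

\begin{theorem}\label{thm.real}
Let $R,S>1$, and write $\mathcal E_N(t)=\max_{j,\pm}|\tilde v^\pm_{j,N}(t)-e^{\pm ix_j(t)}|$.
\begin{itemize}
\item[(i)] If $S<R$ and $0\le D_0t\le\Theta(S)$, then for every real field satisfying Assumption \ref{assump} and every $\x_0\in\R^d$,
\[
\mathcal E_N(t)\le\frac{RS}{R-S}\Big(\frac SR\Big)^N,\qquad N\ge1.
\]
Such an $S$ exists whenever $D_0t<\Theta(R)$.
\item[(ii)] If $D_0t>\Theta(S)$ and $d\ge2$, there is a time-dependent real field satisfying Assumption \ref{assump} for which $\x_0={\bf0}$ gives $\limsup_N\mathcal E_N(t)^{1/N}>S/R$. In particular, the errors can be unbounded when $D_0t>\Theta(R)$.
\item[(iii)] We have $(\sqrt S-1)^2<S-1-\ln S\le\Theta(S)\le\pi S/2$, and $\Theta(S)/S\to\pi/2$ as $S\to\infty$.
\end{itemize}
\end{theorem}

Thus $\Theta(R)/D_0$ is the exact guaranteed time range for the real class with $d\ge2$, and it always exceeds \eqref{MSrange}. The proof is in Section \ref{pf.real}.

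\section{Exponential Convergence on Arbitrary Finite Time Ranges}\label{sec.long}

\subsection{Tapering the initial state}
Let $[\zeta^n]f$ denote the $n$-th Maclaurin coefficient of $f$. For $\lambda>0$, set
\begin{equation}\label{weights}
\phi(\zeta)=-\frac1\lambda\ln\big(1-(1-e^{-\lambda})\zeta\big),\qquad
c_{k,N}=\sum_{n=0}^{N-1}[\zeta^n]\,\phi(\zeta)^{k-1}.
\end{equation}
The function $\phi$ generates a probability distribution on the positive integers, and $c_{k,N}$ is the probability that $k-1$ independent samples have sum less than $N$. Hence $1=c_{1,N}\ge\cdots\ge c_{N,N}>0$. The {\bf tapered finite section} is \eqref{section} with the initial state
\[
v_\al(0)=c_{|\al|,N}\,e^{i\al\x_0}.
\]
The extended finite section is tapered in the same way.

\begin{theorem}\label{thm.taper}
Let $\g$ satisfy Assumption \ref{assump}, and let $0<T<\infty$.
\begin{itemize}
\item[(i)] Suppose that $\g$ is real, $R>1$ and $\x_0\in\R^d$. Set
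\[
A=R^{1/3},\quad L_1=\frac{D_0A}{(A-1)^2},\quad
\lambda=\frac{\pi e^{L_1T}}{2\ln A},\quad
\vartheta=\frac{1-e^{-\lambda}}{1-e^{-A\lambda}}<1.
\]
Then the tapered extended finite section satisfies
\begin{equation}\label{taperbound}
\sup_{0\le t\le T}\max_{j,\pm}|\tilde v^\pm_{j,N}(t)-e^{\pm ix_j(t)}|\le\frac{A\vartheta^N}{1-\vartheta},\qquad N\ge1.
\end{equation}
\item[(ii)] Suppose that $\g$ is one-sided and that, for every $s\ge0$, the solution starting at $\x_0+is[1,\ldots,1]^T$ exists on $[0,T]$. Then, for each sufficiently large $\lambda$, the first block of the tapered finite section converges exponentially to $e^{i\x(t)}$, uniformly on $[0,T]$.
\end{itemize}
\end{theorem}

The proof is in Section \ref{pf.taper}. In (i), the order $N$ needed for a given accuracy does not depend on $d$, so the size $\binom{N+2d}{N}-1$ of the linear model is polynomial in $d$. However, $1-\vartheta$ is doubly exponentially small in $T$, and we do not claim that this rate is optimal. The next method has the optimal rate, with constants that depend on $d$.

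\subsection{Finite sections without the extended state}
Define the {\bf direct finite section} by
\begin{equation}\label{direct}
\dot{\hat v}_\al=\sum_{\be\in\Z^d,\ |\be|\le N}i\al^T\g_{\be-\al}(t)\,\hat v_\be,\qquad \hat v_\al(0)=e^{i\al\x_0},
\end{equation}
for $\al\in\Z^d$ with $|\al|\le N$, and put $\hat v^\pm_{j,N}=\hat v_{\pm{\bf e}_j}$. For fixed $d$, its size is of order $N^d$, compared with $N^{2d}$ for the extended section. For one-sided fields, it contains \eqref{section} as a subsystem.

Let $R>1$. Let $h\in C^1[0,\ln R)$ be nondecreasing, positive on $(0,\ln R)$, and such that
\begin{equation}\label{h}
\|\Im\g(t,\x)\|_\infty\le h(\|\Im\x\|_\infty)\qquad\text{for } t\ge0,\ \|\Im\x\|_\infty<\ln R.
\end{equation}
For $0\le t<T_h:=\int_0^{\ln R}dy/h(y)$, define $\sigma(t)\in(0,\ln R]$ by
\begin{equation}\label{sigma}
\int_{\sigma(t)}^{\ln R}\frac{dy}{h(y)}=t.
\end{equation}
Fields with $|\Im g_{j,{\bf0}}|\le\nu$ and real fields satisfy \eqref{h} with
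\[
h_\nu(y)=\nu+D_0\sum_{k\ge1}R^{-k}e^{ky}\qquad\text{and}\qquad
h_\R(y)=D_0\sum_{k\ge1}R^{-k}\sinh ky,
\]
respectively. The first claim is immediate, and the second is Lemma \ref{lem.im} with $z=1$.

\begin{theorem}\label{thm.direct}
Let $R>1$, $0<T<T_h$ and $0\le\eta<\sigma(T)$.
\begin{itemize}
\item[(i)] If $\g$ satisfies Assumption \ref{assump} and \eqref{h}, and $\|\Im\x_0\|_\infty\le\eta$, then the solution exists on $[0,T]$, and
\begin{equation}\label{directbound}
\max_{j,\pm}|\hat v^\pm_{j,N}(t)-e^{\pm ix_j(t)}|\le CN^{2d}e^{-(\sigma(t)-\eta)N}
\end{equation}
for $0\le t\le T$ and $N\ge1$. The constant $C$ depends only on $d,D_0,R,h,T,\eta$ and a bound for $\g_{\bf0}$.
\item[(ii)] For $h=h_\nu$ and for $h=h_\R$, the corresponding class contains a time-independent field with the following property. For $0<t\le T$ and any trigonometric polynomials $p_N$ with frequencies in $\{|\al|\le N\}$,
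\[
\limsup_{N\to\infty}\ \sup_{\|\Im\x_0\|_\infty\le\eta}|p_N(\x_0)-e^{ix_1(t)}|^{1/N}\ge e^{-(\sigma(t)-\eta)}.
\]
\end{itemize}
\end{theorem}

The proof is in Section \ref{pf.direct}. Consider any linear model whose coefficients do not depend on $\x_0$, whose initial state is linear in $[e^{i\al\x_0}]_{|\al|\le N}$, and whose output is linear. At time $t$, its output is such a polynomial $p_N(\x_0)$, so (ii) applies to it.

For $h_\nu$, the substitution $r=e^y/R$ gives $e^{\sigma(t)}=R\rho(t)$, and we recover the rate in Corollary \ref{cor.extended}. For real fields, $h_\R(y)=L_0y+O(y^3)$ near zero, with $L_0=D_0R/(R-1)^2$. Hence $T_h=\infty$, and \eqref{sigma} gives

\begin{corollary}\label{cor.alltime}
For a real field satisfying Assumption \ref{assump} with $R>1$, and for real initial states, \eqref{directbound} holds with $h=h_\R$ and $\eta=0$ on every finite interval $[0,T]$. The exponent $\sigma(t)$ is positive for all $t$ and is optimal over this class for $t>0$. Moreover, $\sigma(t)e^{L_0t}$ has a finite positive limit as $t\to\infty$.
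\end{corollary}

\section{Illustrative Examples}\label{sec.examples}

\subsection{The scalar system}
For \eqref{scalar}, put $b(t)=e^{ix_0}(e^{iat}-1)$. Then $e^{ix(t)}=e^{i(x_0+at)}/(1+b(t))$, and the relative error of \eqref{section} is $|b(t)|^N$; see \cite[Section 5.1]{CMS}. Replacing $x_0$ by $x_0+is$ multiplies $b(t)$ by $e^{-s}$. Since $R$ may be taken arbitrarily large, Theorem \ref{thm.taper}(ii) relaxes the condition $|b(t)|<1$ on $[0,T]$ to
\[
b(t)\notin(-\infty,-1],\qquad0\le t\le T.
\]
For instance, if $a=-i$, the untapered sections diverge for $t>\ln(1+e^{\Im x_0})$. Suitably tapered sections converge on any prescribed compact subinterval of the interval of existence.

\subsection{The Kuramoto model}
Set $\kappa=|K|(d-1)/d$, and let the initial phases be real. The model \eqref{kuramoto} satisfies Assumption \ref{assump} for every $R>1$, with $D_0=|K|R^2$.

In the auxiliary system \eqref{abel} below, $K$ is replaced by $Kz^2$. Thus $y=\|\Im\X\|_\infty$ satisfies $\dot y\le\kappa|z|^2\cosh2y$. Since $\int_0^\infty dy/\cosh2y=\pi/4$, the function $\X(t,z)$ is holomorphic for $|z|^2<\pi/(4\kappa t)$. By \eqref{extendedtaylor}, the untapered extended sections converge exponentially for $t<\pi/(4\kappa)$.

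This range is exact for $d=2$. With zero frequencies and $x_2(0)=-x_1(0)=\pi/4$, we have $\tan X_2=e^{-Kz^2t}$, so
\[
e^{2iX_2(t,z)}=\frac{1+ie^{-Kz^2t}}{1-ie^{-Kz^2t}}.
\]
This function has a pole with $|z|^2=\pi/(4\kappa t)$, and the sections diverge for $t>\pi/(4\kappa)$. For $|K|=2$, the range $[0,1)$ stated in \cite[Section 5]{MS} is therefore too long.

Both methods of Section \ref{sec.long} continue past this time. The bound \eqref{taperbound} holds on any prescribed $[0,T]$, independently of the number of oscillators and of their frequencies. In Theorem \ref{thm.direct} we may take $h(y)=\kappa\sinh2y$, which gives $\tanh\sigma(t)=e^{-2\kappa t}\tanh(\ln R)$. Letting $R\to\infty$ yields
\[
\limsup_{N\to\infty}\max_{j,\pm}|\hat v^\pm_{j,N}(t)-e^{\pm ix_j(t)}|^{1/N}\le\sqrt{\tanh(\kappa t)}<1\qquad\text{for every }t>0.
\]

\section{Proofs}\label{sec.proofs}

We use the following standard fact without further comment. If an equation and its initial state depend holomorphically on a parameter, and the field is holomorphic in the state, then the parameters for which the solution exists on $[0,T]$ form an open set. On that set the solution is holomorphic in the parameter and jointly continuous. Differential inequalities for $\|\Im\x\|_\infty$ are understood almost everywhere.

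\subsection{Proof of Theorem \ref{thm.main} and its corollaries}\label{pf.main}
For a one-sided field, let $\W(t,z)$ solve
\begin{equation}\label{W}
\dot W_j=iW_j\sum_{\al\in\Z_+^d}g_{j,\al}(t)\W^\al,\qquad\W(0,z)=ze^{i\x_0},
\end{equation}
in the polydisc $\|\W\|_\infty<R$. Since $\W(t,0)={\bf0}$, the solution exists on any given finite interval for small $z$. If it exists for $z=1$, then $\x(t)=\x_0+\int_0^t\sum_\al\g_\al\W^\al\,ds$ satisfies $e^{i\x(t)}=\W(t,1)$ and solves \eqref{system}.

\begin{lemma}\label{lem.taylor}
For any numbers $c_1,\ldots,c_N$, the solution of \eqref{section} with $v_\al(0)=c_{|\al|}e^{i\al\x_0}$ satisfies
\[
v_{j,N}(t)=\sum_{n=1}^Nc_n\,[z^n]W_j(t,z).
\]
\end{lemma}

\begin{proof}
We have $\frac d{dt}\W^\al=\sum_\be i\al^T\g_{\be-\al}\W^\be$, with uniform convergence for small $z$, and $\W^\be=O(z^{|\be|})$. Hence, for each $n\le N$, the coefficients $[z^n]\W^\al$ solve \eqref{section}. Their initial values are $e^{i\al\x_0}$ if $|\al|=n$ and zero otherwise. Multiply by $c_n$ and sum over $n$.
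\end{proof}

Define
\[
\chi_j(t,z)=i\int_0^t\sum_{\al\ne{\bf0}}g_{j,\al}(s)\W(s,z)^\al\,ds,\qquad
H(t,r)=D_0\int_0^t\sum_{k\ge1}\Phi(s,r)^k\,ds.
\]
Equations \eqref{W} and \eqref{comparison} then read
\begin{equation}\label{exponential}
W_j=z\exp\Big(ix_{0,j}+i\int_0^tg_{j,{\bf0}}\,ds\Big)e^{\chi_j},\qquad\Phi=re^{\nu t}e^{H}.
\end{equation}
For power series, write $f\ll f^*$ if $|[z^n]f|\le[z^n]f^*$ for all $n$.

\begin{lemma}\label{lem.majorant}
We have $W_j(t,z)\ll R\Phi(t,qz)$ and $\chi_j(t,z)\ll H(t,qz)$. In particular, $a_n(t)\ge0$. For $t>0$, the series $\sum_na_n(t)r^n$ has radius of convergence $\rho(t)$. Its sum is $\Phi(t,r)$ on $[0,\rho(t))$ and is $1$ at $r=\rho(t)$.
\end{lemma}

\begin{proof}
Suppose that the first relation holds through order $n$ for all $j$ and $t$, which is trivial for $n=0$. By \eqref{decay},
\[
\sum_{\al\ne{\bf0}}g_{j,\al}\W^\al\ll D_0\sum_{k\ge1}\Phi(t,qz)^k
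\]
through order $n$. So $\chi_j\ll H(t,qz)$ and $e^{\chi_j}\ll e^{H(t,qz)}$ through order $n$. By \eqref{nu}, the factor multiplying $ze^{\chi_j}$ in \eqref{exponential} has modulus at most $Rqe^{\nu t}$. This gives the first relation through order $n+1$ and completes the induction.

By \eqref{rho}, the solution of \eqref{comparison} exists on $[0,t]$ and stays below $1$ for $0\le r<\rho(t)$. Thus $\Phi(t,\cdot)$ is analytic along $[0,\rho(t))$. Pringsheim's theorem \cite[Theorem IV.6]{FS} states that a series with nonnegative coefficients and finite radius of convergence is singular at the positive point of its circle of convergence. Hence the radius is at least $\rho(t)$, and the sum is $\Phi$ on $[0,\rho(t))$. As $r\uparrow\rho(t)$, we have $\Phi\to1$ and $\partial_r\Phi=F(\Phi)/F(r)\to\infty$. The first limit gives the value at $\rho(t)$ by monotone convergence, and the second shows that the radius equals $\rho(t)$.
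\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}]
Choose $r$ with $q<r<\rho(t)$. For $0\le s\le t$, Lemma \ref{lem.majorant} gives $|[z^n]W_j(s,z)|\le R(q/r)^n$. So the Maclaurin series of $W_j$ converges locally uniformly on $|z|<r/q$, uniformly in $s$. Its sum has modulus at most $R\max_{s\le t}\Phi(s,r)<R$. By the identity theorem, these sums satisfy the integral form of \eqref{W} on the whole disc, which contains $z=1$. This proves existence. By Lemma \ref{lem.taylor},
\[
e^{ix_j(t)}-v_{j,N}(t)=\sum_{n>N}[z^n]W_j(t,z).
\]
Both inequalities in \eqref{abs} now follow from Lemma \ref{lem.majorant}. Dividing by $W_j(t,1)$ and using \eqref{exponential}, we obtain
\begin{equation}\label{relH}
|v_{j,N}e^{-ix_j}-1|=\Big|e^{-\chi_j(t,1)}\sum_{n\ge N}[z^n]e^{\chi_j}\Big|
\le e^{H(t,q)}\sum_{n\ge N}q^n\,[r^n]e^{H(t,r)}.
\end{equation}
Since $e^H=e^{-\nu t}\Phi/r$, this is \eqref{rel}.

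For \eqref{extremal}, we have $W_1(t,z)=R\Phi(t,qz)$, and hence $v_{1,N}(t)=R\sum_{n\le N}a_n(t)q^n$. Part (ii) follows from Lemma \ref{lem.majorant} and \eqref{rho}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.short}]
Here $F(r)=D_0r/(1-r)$, so $\Phi e^{-\Phi}=re^{D_0t-r}$ and $\rho e^{1-\rho}=e^{-D_0t}$. Thus $q<\rho(t)$ exactly when $t<T^\sharp$. By \eqref{exponential}, $H=\Phi-r\le1$ on $[0,\rho)$. The right side of \eqref{relH} is therefore at most $e(e-1)(q/\rho)^N$.

Next, $H=r\varphi(H)$ with $\varphi(u)=e^{D_0t+u}-1$. We use the following case of \cite[Theorem VI.6]{FS}. If $\varphi$ is entire with positive coefficients and $\varphi(u)=u\varphi'(u)$ for some $u>0$, then the solution of $H=r\varphi(H)$ satisfies
\[
[r^n]H\sim\Big(\frac{\varphi(u)}{2\pi\varphi''(u)}\Big)^{1/2}\varphi'(u)^n\,n^{-3/2}.
\]
In our case $u=1-\rho$, $\varphi'(u)=\varphi''(u)=1/\rho$ and $\varphi(u)=(1-\rho)/\rho$. Since $a_n=[r^n]H$ for $n\ge2$, summing over $n>N$ gives \eqref{asymptotic}. Divergence follows from Theorem \ref{thm.main}(ii).
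\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.entire}]
Here $\tau=q/r_*$. For $0<r<r_*$, the function $\Phi(s,r)$ decreases to zero. Taking it as the variable of integration gives
\[
\lim_{t\to\infty}H(t,r)=\int_0^r\frac{D_0\,du}{\mu_0-(D_0+\mu_0)u}=-\frac{D_0}{D_0+\mu_0}\ln\Big(1-\frac r{r_*}\Big).
\]
The coefficients of $H(t,\cdot)$ are nonnegative and nondecreasing in $t$. By monotone convergence, they are bounded by those of the limit. Hence $e^{H(t,r)}\ll(1-r/r_*)^{-1}$, and \eqref{relH} gives \eqref{uniform}. If $\tau>1$, then $q>\rho(t)$ for all large $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.real}}\label{pf.real}
Let $\X(t,z)$ solve the system governed by the Abel-Poisson mean of $\g$,
\begin{equation}\label{abel}
\dot\X=\g^z(t,\X):=\sum_{\al\in\Z^d}z^{|\al|}\g_\al(t)e^{i\al\X},\qquad\X(0,z)=\x_0,
\end{equation}
in the domain $|z|e^{\|\Im\X\|_\infty}<R$. The vector $\W=(ze^{i\X},ze^{-i\X})$ has $\W^{(\al_+,\al_-)}=z^{|\al|}e^{i\al\X}$, so it solves \eqref{W} for the extended field. By Lemma \ref{lem.taylor}, the extended section with initial weights $c_k$ satisfies
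\begin{equation}\label{extendedtaylor}
\tilde v^\pm_{j,N}(t)=\sum_{n=0}^{N-1}c_{n+1}\,[z^n]e^{\pm iX_j(t,z)}.
\end{equation}
In this subsection, all $c_k$ equal one.

\begin{lemma}\label{lem.im}
Let $\g$ be real, $z=|z|e^{i\theta}\ne0$ and $y=\|\Im\x\|_\infty<\ln(R/|z|)$. Then
\[
\|\Im\g^z(t,\x)\|_\infty\le D_0\,m(R/|z|,\theta,y).
\]
\end{lemma}

\begin{proof}
For real $\psi$ and $u$,
\begin{equation}\label{phase}
\Im\big(e^{ik\theta}\cos(\psi+iu)\big)=\sin k\theta\cosh u\cos\psi-\cos k\theta\sinh u\sin\psi.
\end{equation}
The maximum of this expression over $\psi$, and also of its modulus, is
\[
(\sin^2k\theta+\sinh^2u)^{1/2}=|\sin(k\theta+iu)|,
\]
which increases with $|u|$. The terms of $g^z_j$ with indices $\pm\al$, where $|\al|=k\ge1$, add up to $2|g_{j,\al}|z^k\cos(\psi+iu)$ with $\psi$ real and $|u|\le ky$. The constant term is real. Summing over the pairs and using \eqref{decay} proves the lemma.
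\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.real}]
(i) Let $|z|<R/S$, and set $y(s)=\|\Im\X(s,z)\|_\infty$. If $z$ is real, then $\X$ is real and global. Otherwise, write $z=|z|e^{i\theta}$ and suppose that $y$ first reaches $\ln S$ at a time $s\le t$. Lemma \ref{lem.im} gives
\[
D_0s\ge\int_0^{\ln S}\frac{dy}{m(R/|z|,\theta,y)}>\int_0^{\ln S}\frac{dy}{m(S,\theta,y)}\ge\Theta(S),
\]
a contradiction. Hence $\X$ exists on $[0,t]$, and $e^{\pm iX_j(t,z)}$ is holomorphic and bounded by $S$ on $|z|<R/S$. Its $n$-th coefficient has modulus at most $S(S/R)^n$, so \eqref{extendedtaylor} gives the error bound.

Now let $S_n\uparrow R$. Choose $\theta_n\in[0,2\pi]$ attaining $\Theta(S_n)$ to within $1/n$, and pass to a subsequence along which $\theta_n$ converges. Fatou's lemma gives $\liminf_n\Theta(S_n)\ge\Theta(R)$ along it. This proves the last assertion of (i).

(ii) We first drive $X_1$ away from the real axis for one complex value of $z$, and then use $X_2$ to create a singularity. All unspecified components of the field are zero.

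\emph{First stage.} Choose $\theta$ for which the integral in \eqref{Theta} is less than $D_0t$. Then $\sin\theta\ne0$, since otherwise the integral diverges at zero. We have $1/m(S',\theta,y)\le S'/|\sin\theta|$. By dominated convergence, there are $S'>S$ and $b\in(\ln S,\ln S')$ such that
\[
t_1:=\frac1{D_0}\int_0^b\frac{dy}{m(S',\theta,y)}<t.
\]
Let $\dot y=D_0m(S',\theta,y)$ and $y(0)=0$, so that $y(t_1)=b$. Choose $\psi_k(s)$ to maximize \eqref{phase} with $u=ky(s)$. This can be done continuously on $[0,t_1]$: the coefficient of $\cos\psi$ never vanishes if $\sin k\theta\ne0$, and a constant choice works if $\sin k\theta=0$. Then
\[
X_*(s):=D_0\int_0^s\sum_{k\ge1}(S')^{-k}e^{ik\theta}\cos\big(\psi_k(s')+iky(s')\big)\,ds'
\]
has imaginary part $y(s)$. For $0\le s\le t_1$, define
\[
g_1(s,\x)=D_0\sum_{k\ge1}R^{-k}\cos\big(kx_1+\psi_k(s)-k\Re X_*(s)\big).
\]
For $z_0=Re^{i\theta}/S'$, the first component of the solution of \eqref{abel} is $X_*$. For every $z$ on the segment $[0,z_0]$, Lemma \ref{lem.im} shows that the solution exists on $[0,t_1]$ with $|\Im X_1|\le b$. Thus
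\[
f(z)=ze^{-iX_1(t_1,z)}
\]
is holomorphic near this segment, and $|f(z_0)|=e^b|z_0|>S|z_0|$.

\emph{Second stage.} For $s>t_1$, set
\[
g_1=0,\qquad g_2(s,\x)=D_0\sum_{k\ge1}R^{-k}\cos k(x_1-c),
\]
where $c\in\R$ is to be chosen. The field is real and satisfies Assumption \ref{assump}. We claim that $c$ can be chosen so that one of the germs $e^{-iX_1(t,z)}$, $e^{iX_2(t,z)}$ at zero has no holomorphic extension to $\Delta=\{|z|<R/S\}$.

Since $X_1(t,z)=X_1(t_1,z)$, any $c$ works if $f$ has no such extension. Suppose that it has one. If $|f|<R$ on $\Delta$, the Schwarz lemma would give $|f(z_0)|\le S|z_0|$. As $f(0)=0$, there must be $z_1\in\Delta$ with $|f(z_1)|=R$. Choose $c$ so that $f(z_1)=Re^{-ic}$. Near zero,
\[
X_2(t,z)=\frac{D_0(t-t_1)}2\Big(\frac{u_+}{1-u_+}+\frac{u_-}{1-u_-}\Big),\qquad u_\pm=\frac zRe^{\pm i(X_1(t_1,z)-c)}.
\]
The functions $u_-=e^{ic}f/R$ and $u_+(z)=\overline{u_-(\bar z)}$ are holomorphic on $\Delta$, vanish at zero, and satisfy $u_+u_-=z^2/R^2$. At $z_1$ we have $u_-=1$ and $|u_+|<1$. Hence $X_2(t,\cdot)$ extends meromorphically to $\Delta$ with a pole at $z_1$, and $e^{iX_2}$ has an essential singularity there. This proves the claim.

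One of the two germs therefore has radius of convergence less than $R/S$. By \eqref{extendedtaylor}, its $N$-th coefficient has modulus at most $\mathcal E_N(t)+\mathcal E_{N+1}(t)$. The Cauchy-Hadamard formula gives (ii).

(iii) The first inequality is $\ln S<2(\sqrt S-1)$. The bound $|\sin k(\theta+iy)|\le\cosh ky\le e^{ky}$ gives $1/m\ge Se^{-y}-1$, and integration gives the second. The third follows from $m(S,\pi/2,y)\ge S^{-1}\cosh y$. Finally,
\[
\frac{\Theta(S)}S\ge\int_0^{\ln S}\frac{dy}{\sum_{k\ge1}S^{1-k}\cosh ky}.
\]
By Fatou's lemma, the lower limit of the right side is at least $\int_0^\infty dy/\cosh y=\pi/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm.taper}}\label{pf.taper}

\begin{lemma}\label{lem.sum}
Let $1-e^{-\lambda}<\vartheta<1$. Suppose that $f$ is holomorphic and bounded by $B$ on an open set containing $\phi(\{|\zeta|<1/\vartheta\})$. Then
\[
\Big|f(1)-\sum_{n=0}^{N-1}c_{n+1,N}\,[z^n]f\Big|\le\frac{B\vartheta^N}{1-\vartheta}.
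\]
\end{lemma}

\begin{proof}
Since $\phi(0)=0$, the sum equals $\sum_{n<N}[\zeta^n](f\circ\phi)$ by \eqref{weights}. Cauchy's estimate gives $|[\zeta^n](f\circ\phi)|\le B\vartheta^n$. The result follows because $\phi(1)=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.taper}]
(i) Let $U=\{z:|z|<A,\ |\Im z|<e^{-L_1T}\ln A\}$. Fix $z\in U$ and set $y=\|\Im\X(t,z)\|_\infty$. We use the inequalities
\begin{gather*}
|\sin k(\theta+iy)|\le|\sin k\theta|+\sinh ky,\\
|\Im z^k|\le k|z|^{k-1}|\Im z|,\qquad \sinh ky\le kye^{ky}.
\end{gather*}
As long as $y\le\ln A$, we have $|z|e^y<A^2<R$, and Lemma \ref{lem.im} gives
\[
\dot y\le D_0\sum_{k\ge1}A^{-3k}\big(kA^{k-1}|\Im z|+kA^{2k}y\big)\le L_1(|\Im z|+y).
\]
By Gronwall's inequality, $y(t)\le|\Im z|(e^{L_1t}-1)<\ln A$ for $t\le T$. Hence $\X$ exists on $[0,T]$, and $e^{\pm iX_j(t,\cdot)}$ is holomorphic and bounded by $A$ on $U$.

If $|\zeta|<1/\vartheta$, then $(1-e^{-\lambda})|\zeta|<1-e^{-A\lambda}$. Therefore $|\phi(\zeta)|\le\phi(|\zeta|)<A$. The argument of the logarithm in \eqref{weights} has positive real part, so $|\Im\phi(\zeta)|<\pi/(2\lambda)=e^{-L_1T}\ln A$. Thus $\phi(\zeta)\in U$. Lemma \ref{lem.sum} and \eqref{extendedtaylor} give \eqref{taperbound}.

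(ii) By hypothesis, \eqref{W} has a solution on $[0,T]$ for every $z\in[0,1]$. So the functions $W_j(t,z)/z$ are holomorphic and bounded on a neighborhood $U$ of $[0,1]$, uniformly in $t\le T$. For $|\zeta|\le1$,
\[
-\frac{\ln2}\lambda\le\Re\phi(\zeta)\le1,\qquad|\Im\phi(\zeta)|\le\frac\pi{2\lambda}.
\]
For large $\lambda$, the function $\phi$ therefore maps the closed unit disc into $U$, and hence also a slightly larger disc. Lemmas \ref{lem.taylor} and \ref{lem.sum} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm.direct}}\label{pf.direct}
Let $\Omega_b=\{\x\in\C^d/2\pi\Z^d:\|\Im\x\|_\infty<b\}$, and let $\|\cdot\|_b$ be the norm of $L^2(\Omega_b)$ for $2d$-dimensional Lebesgue measure. Let $\mathcal P_N$ be the span of $e^{i\al\x}$, $|\al|\le N$, and let $P_N$ be Fourier truncation onto $\mathcal P_N$. The exponentials are orthogonal in every $L^2(\Omega_b)$. So $P_N$ acts on holomorphic functions as an orthogonal projection for all $b$ at once. Write $\mathcal L_s=\sum_jg_j(s,\x)\,\partial/\partial x_j$.

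\begin{lemma}\label{lem.energy}
Let $b:[0,t]\to(0,\ln R)$ solve $\dot b=h(b)$, and suppose that $|\sum_j\partial g_j/\partial x_j|\le M$ on $[0,t]\times\Omega_{b(t)}$. Let $f(s)$ be holomorphic near $\overline{\Omega_{b(s)}}$ and piecewise continuous in $s$. If $p(s)\in\mathcal P_N$ solves
\[
\partial_sp+P_N\mathcal L_sp=P_Nf,\qquad p(t)=0,
\]
then $\|p(0)\|_{b(0)}\le\int_0^te^{Ms}\|f(s)\|_{b(s)}\,ds$.
\end{lemma}

\begin{proof}
Set $\Omega=\Omega_{b(s)}$ and $E(s)=\|p(s)\|_{b(s)}^2$. Since $P_N$ is orthogonal and $p\in\mathcal P_N$,
\[
\dot E=h(b)\int_{\partial\Omega}|p|^2-2\Re\int_\Omega\bar p\,\mathcal L_sp+2\Re\int_\Omega\bar pf.
\]
Let $V=(\Re\g,\Im\g)$, regarded as a real vector field on $\Omega$. Since $p$ and $\g$ are holomorphic,
\[
2\Re(\bar p\,\mathcal L_sp)=V\cdot\nabla|p|^2,\qquad\operatorname{div}V=2\Re\sum_j\frac{\partial g_j}{\partial x_j}.
\]
With ${\bf n}$ the outward normal, the divergence theorem gives
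\[
\dot E=\int_{\partial\Omega}\big(h(b)-V\cdot{\bf n}\big)|p|^2+\int_\Omega(\operatorname{div}V)|p|^2+2\Re\int_\Omega\bar pf.
\]
On the face $\Im x_j=\pm b$, we have $V\cdot{\bf n}=\pm\Im g_j\le h(b)$ by \eqref{h}. So the boundary term is nonnegative, and $\dot E\ge-2ME-2\|f\|_b\sqrt E$. For $\delta>0$ it follows that
\[
\frac d{ds}\big(e^{Ms}\sqrt{E+\delta}\big)\ge-e^{Ms}\|f\|_b.
\]
Integrate over $[0,t]$ and let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.direct}]
(i) Fix $j$, a sign, and $0<t\le T$; the error is zero at $t=0$. Set
\[
\epsilon_0=\min\{1,(\sigma(T)-\eta)/2\},\qquad\epsilon=\epsilon_0/N,\qquad\gamma=\sigma(t)-\eta-\epsilon\ge\epsilon_0.
\]
Let $\dot b=h(b)$ and $b(0)=\eta+\epsilon$. Since $\eta+\epsilon_0<\sigma(T)$, we have $b\le\bar b<\ln R$ on $[0,T]$, with $\bar b$ independent of $N$. By Assumption \ref{assump}, there is a common bound $M$ for $\|\g\|_\infty$ and $|\sum_l\partial g_l/\partial x_l|$ on $\Omega_{\bar b}$. The function $b_1(s)=\sigma(t-s)$ solves the same equation as $b$, and $b_1(0)-b(0)=\gamma$. As $h$ is nondecreasing,
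\begin{equation}\label{gap}
b_1(s)-b(s)\ge\gamma,\qquad0\le s\le t.
\end{equation}

By \eqref{h} and comparison, a solution starting from $\x\in\Omega_{b_1(s)}$ at time $s$ exists up to time $t$. This includes the existence assertion. Let $u(s,\x)$ be the value of $e^{\pm ix_j}$ along that solution at time $t$. Then $u(s,\cdot)$ is holomorphic and bounded by $R$ on $\Omega_{b_1(s)}$, and
\[
\partial_su+\mathcal L_su=0,\qquad u(t,\x)=e^{\pm ix_j}.
\]
Shifting contours shows that its $\al$-th Fourier coefficient has modulus at most $Re^{-b_1(s)|\al|}$. By \eqref{gap}, on $\Omega_{b(s)}$ we have
\begin{equation}\label{tail}
|u-P_Nu|\le R\Sigma_N,\qquad|\mathcal L_s(u-P_Nu)|\le MR\Sigma_N,
\end{equation}
where
\begin{equation}\label{Sigma}
\Sigma_N:=\sum_{|\al|>N}|\al|e^{-\gamma|\al|}\le C_1N^de^{-(\sigma(t)-\eta)N}.
\end{equation}
Here $C_1$ depends only on $d$ and $\epsilon_0$, because there are $O(k^{d-1})$ indices of order $k$, $\gamma\ge\epsilon_0$ and $\epsilon N\le1$.

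Let $u_N(s)=\sum_{|\al|\le N}u_{N,\al}(s)e^{i\al\x}$ solve
\[
\partial_su_N+P_N\mathcal L_su_N=0,\qquad u_N(t)=e^{\pm ix_j}.
\]
The matrix of this equation is the negative transpose of the matrix in \eqref{direct}. Hence $\sum_\al u_{N,\al}(s)\hat v_\al(s)$ is constant, and
\begin{equation}\label{dual}
\hat v^\pm_{j,N}(t)=u_N(0,\x_0).
\end{equation}
The difference $p=u_N-P_Nu$ satisfies the equation in Lemma \ref{lem.energy} with $f=\mathcal L_s(u-P_Nu)$. The volume of $\Omega_{b(s)}$ is at most $(4\pi\ln R)^d$, so \eqref{tail} gives
\[
\|p(0)\|_{b(0)}\le Te^{MT}(4\pi\ln R)^{d/2}MR\Sigma_N.
\]
The polydisc of radius $\epsilon\le1$ about $\x_0$ embeds in $\Omega_{b(0)}$. By the mean value inequality,
\[
|p(0,\x_0)|\le(\pi\epsilon^2)^{-d/2}\|p(0)\|_{b(0)}\le C_2N^d\Sigma_N.
\]
Finally, $u(0,\x_0)=e^{\pm ix_j(t)}$. By \eqref{tail} and \eqref{dual}, the error is at most $(C_2N^d+R)\Sigma_N$. Now \eqref{Sigma} proves \eqref{directbound}.

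(ii) Take $g_j=0$ for $j\ge2$ and, respectively,
\[
g_1=i\nu+iD_0\sum_{k\ge1}R^{-k}e^{-ikx_1}\qquad\text{or}\qquad g_1=D_0\sum_{k\ge1}R^{-k}\sin kx_1.
\]
In both cases $g_1(iy)=ih(y)$, and $h(y)\to\infty$ as $y\uparrow\ln R$. The function $u(x_{0,1})=e^{ix_1(t)}$ is periodic and holomorphic for $|\Im x_{0,1}|<\sigma(t)$. For $0<y<\sigma(t)$, we have $u(iy)=e^{-Y(y)}$, where $\int_y^{Y(y)}dy'/h(y')=t$. As $y\uparrow\sigma(t)$,
\[
Y(y)\to\ln R,\qquad Y'(y)=\frac{h(Y(y))}{h(y)}\to\infty.
\]
Thus $u$ has no holomorphic extension to a wider strip, and its Fourier coefficients satisfy $\limsup_{|n|\to\infty}|\hat u(n)|^{1/|n|}\ge e^{-\sigma(t)}$. For $|n|=N+1$, the coefficient of $u-p_N$ at $n{\bf e}_1$ is $\hat u(n)$. A contour shift gives
\[
\sup_{\|\Im\x_0\|_\infty\le\eta}|u(x_{0,1})-p_N(\x_0)|\ge e^{\eta(N+1)}\max_{|n|=N+1}|\hat u(n)|.
\]
Taking $N$-th roots proves (ii).
\end{proof}

\section{Conclusion}

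Under a geometric bound on the Fourier coefficients, one scalar equation determines the worst-case error of the Carleman-Fourier finite sections for complex systems. For real systems, the guaranteed time range of the extended sections is also finite, although the solutions are global. Tapering the initial state removes this restriction with constants independent of the dimension. The direct sections remove it with the optimal worst-case rate and dimension-dependent constants. We do not know whether one linear model can attain this optimal rate with constants independent of the dimension.

\end{document}
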